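# Forgetting Input Realizations for Multi-Input Systems with Smooth Joint Capacity Constraints: A Curvature Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an admissibility-preserving input realization forgets its initial state, so that the command alone eventually determines the realized input. We consider two or more inputs and a bounded, smooth, convex capacity set containing the origin in its interior. The gain is symmetric, smooth up to the boundary, and retains tangential authority there. We prove that some such gain forgets under all smooth periodic commands, with no amplitude bound, if and only if all principal curvatures of the boundary are positive. In that case we construct a gain that contracts at the optimal rate under every command. Hyperbolic geometry is unavoidable: every forgetting gain in this class makes the commands act by isometries of a real, complex, quaternionic or octonionic hyperbolic space. We also analyze the parametric Anisotropic Joint-Admissibility-Preserving Input Realization (AJ-APIR) of Kumar, Gopikannan, Kumar and Sinha. For every ellipsoidal budget, actuator box and tuning, some smooth periodic command gives it an exponentially unstable periodic response.

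## I. Introduction

Actuators fed from one supply must respect a common budget. One way to enforce it is to pass the command through a dynamic filter whose state cannot leave the admissible set. That state should not matter for long. Two redundant computers receiving the same command should come to agree, and a feedforward command should have the same effect after a reset. Invariance of the admissible set guarantees neither.

Properties of this kind are studied through convergent systems [3] and contraction [4]. A standard way to make contraction independent of the input is to require that the input vector fields be Killing fields of the metric [5]. The authors in [6] showed that, for additive inputs, a contraction metric valid for all constant inputs must be constant. They also gave an exponentially stable system with an unstable periodic response. These results concern a given system or metric. They do not say which constraint sets admit a suitable filter.

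A second line of work preserves a convex set by using the inverse Hessian of a barrier as the gain [7]. State-dependent time rescalings of such flows appear in [8]. On the round ball, forcing that acts by hyperbolic isometries is familiar from Kuramoto models [9]. Smooth actions of hyperbolic isometry groups on closed balls were studied in [10], and differentiable compactifications of higher-rank symmetric spaces in [11]. There the group is given in advance, whereas here it has to be deduced from stability.

The Admissibility-Preserving Input Realization (APIR) was introduced for one channel in [2]. Its extension AJ-APIR [1] handles a joint constraint by suppressing the normal part of the command near the boundary and retaining the tangential part. The authors in [1] establish invariance and closed-loop tracking, but do not compare responses to a common command. The scalar APIR always forgets (Remark 1). We ask whether forgetting is compatible with tangential authority, a question that to our knowledge has not been considered. The contributions are as follows.

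- For every bounded, smooth, positively curved convex set with the origin in its interior, we construct a smooth tangent-preserving gain that contracts at the full damping rate under all commands (Theorem 1).
- Conversely, on a bounded smooth convex set of this kind, with no curvature assumed, a smooth tangent-preserving gain without exponentially unstable periodic responses forces both positive curvature and hyperbolic geometry. No metric or rate is assumed. For two inputs, or an odd number of inputs, the gain has an explicit normal form (Theorems 2 and 3).
- For ellipsoidal budgets and at least two inputs, every tuning of the gain in [1] has an unstable periodic response (Theorem 4).

Three examples close the paper. One shows that, with the realization parameters of the tracking study in [1], arbitrarily small commands cause the instability.

## II. Problem Formulation and Tangent-Preserving Gains

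Let $m\ge2$ and $p>0$, and consider the realization
$$\dot u=G(u)c-pu,\qquad u,c\in\mathbb R^m. \tag{1}$$
The command $c(t)$ and the damping $p$ are denoted $\mathbf u_c$ and $p_2$ in [1]. A solution is called a *response*. For a capacity function $\varphi$, put $n=\nabla\varphi/|\nabla\varphi|$ and $P=I-nn^\top$. The parametric gain of [1] is
$$G=S\,\big[p_\perp(-\varphi)^{\gamma}nn^\top+p_\parallel P\big],\qquad S=\prod_{j=1}^m\big[1-(u_j/\bar u_j)^{\gamma_j}\big]. \tag{2}$$
Here $p_\perp,p_\parallel,\gamma>0$, and the $\gamma_j$ are positive even integers. The number $\bar u_j$ is the positive or negative limit of channel $j$, according to the sign of $u_j$.

**Assumption 1.** The function $\varphi:\mathbb R^m\to\mathbb R$ is smooth ($C^\infty$) and convex, $\varphi(0)<0$, and the admissible set $U=\{\varphi<0\}$ is bounded.

This is the configuration of [1] in which the envelope lies inside the actuator box. For $b\in\partial U$, let $K(b)=Dn|_{T_b\partial U}\succeq0$ be the shape operator. We call $U$ *positively curved* if $K(b)\succ0$ for every $b$.

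**Definition 1 (Tangent-preserving gain).** A symmetric matrix field $G$, smooth on $\overline U$ and positive definite on $U$, is *tangent-preserving* if $Gn=0$ on $\partial U$ and $\|G^{-1}P\|$ is bounded near $\partial U$.

The last condition says that unit velocities along the level sets of $\varphi$ need only bounded commands. Passing to the limit shows that $G(b)$ is positive definite on $T_b\partial U$. By Hadamard's lemma,
$$G\nabla\varphi=\varphi F \tag{3}$$
with $F$ smooth on $\overline U$. Convexity gives $\nabla\varphi^\top u\ge\varphi(u)-\varphi(0)>\varphi(u)$, so $\dot\varphi\le(F^\top c-p)\varphi$. Hence responses starting in $U$ stay in $U$ for all $t\ge0$, for every locally integrable command.

**Definition 2.** The realization is

1. *contracting at rate $\lambda>0$* if some complete Riemannian distance on $U$ satisfies $|u-\tilde u|\le C\operatorname{dist}(u,\tilde u)$ and
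$$\operatorname{dist}(u(t),\tilde u(t))\le e^{-\lambda t}\operatorname{dist}(u(0),\tilde u(0))$$
for any two responses to any common locally integrable command;
2. *forgetting* if $|u(t)-\tilde u(t)|\to0$ for any two responses to any common smooth periodic command;
3. *excitable* if some smooth periodic command has a response of the same period, lying where $G$ is smooth, with a Floquet multiplier of modulus greater than one.

Contraction implies forgetting, and the command $c=0$ shows that $\lambda\le p$.

For a tangent-preserving gain, forgetting excludes excitability. Indeed, the period map is a local diffeomorphism of $U$. If a fixed point has an unstable multiplier, the orbits that remain near it lie in a center-stable manifold of positive codimension [12, Thm. III.7]. Its basin therefore has measure zero.

**Remark 1.** For the scalar APIR $\dot u=p_1S(u)c-pu$, the coordinate $x=\int_0^u dv/S(v)$ gives $\dot x=p_1c-pu/S$. Since $d(u/S)/dx=1-uS'/S\ge1$, this realization contracts at rate $p$.

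**Problem 1.** Under Assumption 1, determine which sets admit a forgetting tangent-preserving gain, and find the structure of such gains.

## III. Hyperbolic AJ-APIR Design

We propose the gain
$$G=\mu\,(\nabla^2B)^{-1},\qquad \mu=\sqrt{1+\kappa^2|\nabla B|^2}, \tag{4}$$
with a convex potential $B$ and a constant $\kappa>0$. In the coordinate $x=\nabla B(u)$, the realization becomes
$$\dot x=\mu c-pV(x),\qquad V=\nabla^2B\,u. \tag{5}$$
The fields $\mu c$ generate Lorentz boosts of a hyperboloid. It remains to choose $B$ so that the damping contracts the hyperbolic metric. Note that
$$D_xV=I+T_B,\qquad T_B=\Big(\sum_j u_j\,\partial_j\nabla^2B\Big)(\nabla^2B)^{-1}.$$

Let $U$ be positively curved, with gauge $r$ and support function $h$. Away from the origin both are smooth, and $\nabla^2r\succeq0$ has kernel $\mathbb Ru$. Also $h(\nabla r)=1$ and $\nabla h(\nabla r)=u/r$. Fix an integer $N\ge\sup|u||\nabla r|/r$ and define
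$$\beta(r)=\frac{r^3}{(1-r^{3/N})^N},\qquad B_0(u)=\int_0^{r(u)}\beta(v)\,dv .$$
Then $\nabla^2B_0=\beta\nabla^2r+\beta'\nabla r\nabla r^\top\succ0$ on $U\setminus\{0\}$, and $r\beta'/\beta=3+3\beta^{1/N}$. For this potential $x=\beta\nabla r$ and $h(x)=\beta$, so
$$V=(3+\psi)x,\qquad \psi=3h(x)^{1/N},\qquad x^\top\nabla\psi=\psi/N,\qquad |x||\nabla\psi|\le\psi. \tag{6}$$
In particular, the symmetric part of $T_{B_0}=(2+\psi)I+x\nabla\psi^\top$ is at least $2I$. The next lemma repairs $B_0$ at the origin.

**Lemma 1.** *There is a smooth $B$ on $U$, equal to $B_0$ near $\partial U$, such that $\nabla B(0)=0$, $\nabla^2B\succ0$ and $\operatorname{sym}T_B\succeq\nu|u|^2I$ for some $\nu>0$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put
$$\chi_\ell(u)=\chi(\ell^{-1}\log|u|),\qquad B_1=\chi_\ell|u|^4+(1-\chi_\ell)B_0.$$
On the annulus $e^{-2\ell}\le|u|\le e^{-\ell}$, we have $D^j\chi_\ell=O(\ell^{-1}|u|^{-j})$ for $1\le j\le3$, and $D^j(B_0-r^4/4)=O(|u|^{4-j+3/N})$ for $0\le j\le3$. The Hessians of $|u|^4$ and $r^4/4$ are homogeneous of degree two and positive definite off the origin. Hence, uniformly on the annulus as $\ell\to\infty$,
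$$\nabla^2B_1=\chi_\ell\nabla^2|u|^4+(1-\chi_\ell)\nabla^2(r^4/4)+o(|u|^2),$$
$$\sum_ju_j\partial_j\nabla^2B_1=2\nabla^2B_1+o(|u|^2).$$
We can therefore fix $\ell$ so that $\nabla^2B_1\succ0$ and $\operatorname{sym}T_{B_1}\succeq I$ on $U\setminus\{0\}$.

Let $\zeta$ be a bump function supported in $|u|<e^{-2\ell}$ and equal to $1$ on an open ball about $0$. Set $B=B_1+\varepsilon\zeta|u|^2$. On that ball, $T_B=2Q(Q+2\varepsilon I)^{-1}$ with $Q=\nabla^2|u|^4\succeq4|u|^2I$, which gives the required bound. The rest of the support of $\zeta$ is compact and avoids $0$. There $\nabla^2B\succ0$ and $\operatorname{sym}T_B\succeq I/2$ for small $\varepsilon>0$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $U$ be positively curved, and take $B$ from Lemma 1. For all sufficiently small $\kappa>0$, the gain (4) is tangent-preserving and (1) is contracting at rate $p$.*

*Proof.* *Boundary behavior.* Near $\partial U$, put
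$$\tau=\beta/\beta'=r(1-r^{3/N})/3,\qquad W=(\nabla^2r+\nabla r\nabla r^\top)^{-1}-uu^\top/r^2.$$
From $\nabla^2r\,u=0$ and $\nabla r^\top u=r$ we get $W\nabla r=0$. Direct multiplication then shows that $W+\tau uu^\top/r^2$ is the inverse of $\nabla^2r+\tau^{-1}\nabla r\nabla r^\top$. Thus
$$G=\sqrt{\beta^{-2}+\kappa^2|\nabla r|^2}\;\big(W+\tau uu^\top/r^2\big).$$
Since $\beta^{-1}=(r^{-3/N}-1)^N$, this is smooth up to $r=1$, where $Gn=0$. The smooth field $P\nabla r$ vanishes on $\partial U$, and $\tau$ vanishes there to exactly first order. So $\tau^{-1}P\nabla r$ is bounded, and hence so is $G^{-1}P$.

*The metric.* The map $\nabla B:U\to\mathbb R^m$ is a proper injective local diffeomorphism, hence a diffeomorphism. Give $\mathbb R^m$ the complete hyperbolic metric
$$g(\xi)=|\xi|^2-\kappa^2(x^\top\xi)^2/\mu^2 .$$
A displacement $\xi$ of $x$ corresponds to the displacement $G\xi/\mu$ of $u$, and $|\xi|^2/\mu^2\le g(\xi)$. Therefore $|u-\tilde u|\le\max\|G\|\operatorname{dist}(u,\tilde u)$.

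Half the Lie derivative of $g$ along a field $Y$ is
$$\mathcal L_Y(\xi)=\xi^\top DY\xi-\frac{\kappa^2(x^\top\xi)(Y^\top\xi+x^\top DY\xi)}{\mu^2}+\frac{\kappa^4(x^\top\xi)^2\,x^\top Y}{\mu^4}. \tag{7}$$
Substituting $Y=\mu c$ and $DY=\kappa^2cx^\top/\mu$ gives zero. The variational equation of (5) thus yields $\frac12\frac{d}{dt}g(\xi)=-p\mathcal L_V(\xi)$. It suffices to prove $\mathcal L_V\ge g$, because the flow then shortens every curve by the factor $e^{-pt}$.

*Outer region.* Choose $r_1<1$, independent of $\kappa$, such that $B=B_0$ and $\psi\ge N$ on $\{r\ge r_1\}$. Write $\xi=\mu a\,x/|x|+\eta$ with $\eta\perp x$, so that $g(\xi)=a^2+|\eta|^2$. By (6) and (7),
$$\mathcal L_V(\xi)=(3+\psi)\Big(\frac{a^2}{\mu^2}+|\eta|^2\Big)+\frac{\psi}{N}a^2+\frac a\mu|x|\,\nabla\psi^\top\eta .$$
The last term has modulus at most $\psi|a/\mu||\eta|$. Hence $\mathcal L_V(\xi)\ge3|\eta|^2+(\psi/N)a^2\ge g(\xi)$ for every $\kappa$.

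*Inner region.* On the compact set $\{r\le r_1\}$, $DV$ is bounded and $|x|+|V|\le C|u|$. For $\kappa\le1$, Lemma 1 and (7) give
$$\mathcal L_V(\xi)\ge|\xi|^2+(\nu-C'\kappa^2)|u|^2|\xi|^2,$$
with $C'$ independent of $\kappa$. For small $\kappa$, this is at least $|\xi|^2\ge g(\xi)$. ∎

**Remark 2.** A set with corners can be treated by giving up an arbitrarily thin boundary layer. Let the $\varphi_j$ be a smooth convex capacity function and the $2m$ affine box constraints, all negative at the origin. The function $\varepsilon\log\sum_je^{\varphi_j/\varepsilon}+\varepsilon|u|^2$ is strongly convex. For small $\varepsilon$, it defines a positively curved subset of the joint admissible set that contains any prescribed compact subset.

## IV. Rigidity of Forgetting Realizations

Write $X_c=G(\cdot)c$. A piecewise smooth path $\sigma$ solves the undamped equation $\dot u=G(u)c$ for the command $c=G(\sigma)^{-1}\dot\sigma$. The corresponding variational equation is
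$$\dot\delta=DG(\sigma)[\delta]\,G(\sigma)^{-1}\dot\sigma . \tag{8}$$
This is linear in $\dot\sigma$, so it is the parallel transport of a linear connection. The transport around a loop is its *holonomy*.

**Lemma 2.** *Let $G$ be smooth and positive definite on an open set. If the holonomy of a loop in that set has an eigenvalue off the unit circle, then (1) is excitable.*

*Proof.* Reversing the loop if necessary, assume that the eigenvalue has modulus greater than one. Parametrize the loop as a smooth 1-periodic map $\sigma$, stopping to infinite order at any corners. Then $\bar u(t)=\sigma(\omega t)$ is a response to $c=G(\bar u)^{-1}(\dot{\bar u}+p\bar u)$. In the time $\omega t$, its variational equation differs from (8) by $O(1/\omega)$. Its monodromy matrix therefore tends to the holonomy as $\omega\to\infty$. ∎

The next lemma is the key use of tangential authority. It needs no stability hypothesis.

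**Lemma 3.** *Under Assumption 1, the holonomy group at $0$ of a tangent-preserving gain acts irreducibly on $\mathbb R^m$.*

*Proof.* Suppose $E_0$ is a nonzero proper invariant subspace. Let $\Lambda(u)$ be the transport along the segment from $0$ to $u$. The subspaces $E(u)=\Lambda(u)E_0$ are preserved by transport along every path.

For small $\varepsilon>0$, let $\Sigma_\varepsilon=\{\varphi=-\varepsilon\}$, and let $\pi$ be the nearest-point projection onto $\{\varphi\le-\varepsilon\}$. If $Y$ is a continuous nowhere vanishing field, then $u\mapsto\pi(u+Y(u))$ has a fixed point by Brouwer's theorem. That point lies on $\Sigma_\varepsilon$, and $Y$ is parallel to $n$ there. Apply this to $\Lambda^{-\top}e_0$ with $0\ne e_0\perp E_0$, and to $\Lambda e_1$ with $0\ne e_1\in E_0$. We obtain $u_0,u_1\in\Sigma_\varepsilon$ with
$$n(u_0)\perp E(u_0),\qquad n(u_1)\in E(u_1).$$

The hypersurfaces $\Sigma_\varepsilon$ are connected and converge smoothly to $\partial U$. So $u_0$ is joined to $u_1$ by a unit-speed path in $\Sigma_\varepsilon$ whose length is bounded independently of $\varepsilon$. By Definition 1, its command $c=G^{-1}P\dot\sigma$ is uniformly bounded.

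Let $\delta$ solve (8) along this path with terminal value $n(u_1)$. It is uniformly bounded by Grönwall's inequality. Its initial value lies in $E(u_0)$, so $\nabla\varphi^\top\delta$ starts at zero. Differentiating (3) gives
$$\frac d{dt}(\nabla\varphi^\top\delta)=(F^\top c)\,\nabla\varphi^\top\delta-\varepsilon\,c^\top DF[\delta].$$
Hence the terminal value $|\nabla\varphi(u_1)|$ is $O(\varepsilon)$. This is impossible, since $\nabla\varphi\ne0$ on $\partial U$. ∎

**Lemma 4.** *Under Assumption 1, a tangent-preserving gain that is not excitable admits a smooth Riemannian metric on $U$ for which every $X_c$ is a Killing field.*

*Proof.* We use Burnside's trace argument. Let $\mathcal A$ be the linear span of the holonomy group at $0$. By Lemma 3 this algebra has a faithful irreducible module, so it is simple. The kernel of the form $\operatorname{tr}(ab)$ on $\mathcal A$ is a two-sided ideal not containing $I$, and is therefore zero.

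Choose a basis $a_i$ of $\mathcal A$ from the group. The linear map $a\mapsto(\operatorname{tr}(aa_i))_i$ is injective. By Lemma 2, its components have modulus at most $m$ on the group. The group is thus bounded, and averaging over its closure gives an invariant inner product. Transporting this inner product gives a parallel metric. The derivative of the flow of $X_c$ is transport along its orbits, so the flow is isometric. ∎

Besides the structure theory of symmetric spaces [13], we use three classical facts.

- **(F1)** A finite-dimensional Lie algebra of complete vector fields generates an effective action of a connected Lie group [14].
- **(F2)** A connected Lie subgroup of $SO(m)$ that acts irreducibly on $\mathbb R^m$ is closed [15, App. 5].
- **(F3)** If a connected Lie group acts transitively on a compact simply connected manifold, then so does one of its compact subgroups [16].

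**Theorem 2.** *Let Assumption 1 hold, and let $G$ be tangent-preserving and not excitable. Then:*

1. *With the metric of Lemma 4, $U$ is a real, complex, quaternionic or octonionic hyperbolic space. The $X_c$ generate the identity component of its isometry group.*
2. *The set $U$ is positively curved.*
3. *If $m=2$ or $m$ is odd, then*
$$G=\sqrt{1+|L\nabla B|^2}\;(\nabla^2B)^{-1} \tag{9}$$
*for a constant invertible matrix $L$ and a smooth $B$ with $\nabla^2B\succ0$. Moreover, $G(b)K(b)$ is a multiple of the identity on $T_b\partial U$ at every $b\in\partial U$.*

*Proof.* *Step 1: The group.* Let $\mathfrak g$ be the Lie algebra generated by the $X_c$. It consists of Killing fields, so it is finite-dimensional. Its fields are smooth on $\overline U$ and tangent to $\partial U$, so they are complete. By (F1), their flows generate a connected Lie group $\Gamma$ acting on $\overline U$. The $X_c$ span the tangent spaces of both $U$ and $\partial U$, so $\Gamma$ is transitive on each.

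The stabilizer $H$ of $0$ is connected, because $U$ is simply connected. Taking derivatives at $0$ maps it injectively into $SO(T_0U)$. The undamped flow of a time-dependent command lies in $\Gamma$, so the image of $H$ contains the holonomy group. By Lemma 3 and (F2), $H$ is irreducible and compact. Let $\mathfrak h$ be its Lie algebra.

*Step 2: Boundary linearization.* For $b\in\partial U$, let $\mathfrak q_b$ be the subalgebra of fields vanishing at $b$. It contains $X_{n(b)}$. Differentiating $Gn=0$ along $\partial U$ gives $DX_{n(b)}=-G(b)K(b)$ on $T_b\partial U$. With the convention $[X,Y]=DY\,X-DX\,Y$, it follows that
$$\operatorname{ad}X_{n(b)}\ \text{ acts on }\ \mathfrak g/\mathfrak q_b\cong T_b\partial U\ \text{ as }\ G(b)K(b). \tag{10}$$
The eigenvalues of this operator are real and nonnegative. They are all positive exactly when $K(b)\succ0$. This holds at a point $b_0\in\partial U$ farthest from the origin. Put $X^0=X_{n(b_0)}$.

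*Step 3: Symmetry.* This step is an instance of the classical fact that noncompact isotropy irreducible spaces are symmetric [17, Ch. 7].

Suppose $\mathfrak v\ne0$ is an abelian ideal of $\mathfrak g$. Its values at $0$ form an $H$-invariant subspace, which is nonzero by transitivity. Hence $\mathfrak g=\mathfrak h+\mathfrak v$. Write $X^0=Y+Z$ with $Y\in\mathfrak h$ and $Z\in\mathfrak v$. Then $\operatorname{ad}X^0$ and $\operatorname{ad}Y$ induce the same maps on $\mathfrak v$ and on $\mathfrak g/\mathfrak v$. Since $H$ is compact, $\operatorname{ad}X^0$ has imaginary spectrum, contradicting Step 2.

Thus $\mathfrak g$ is semisimple, and by Step 2 it is not compact. Choose a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ with $\mathfrak h\subset\mathfrak k$. The subspace $\mathfrak k/\mathfrak h$ of $\mathfrak g/\mathfrak h$ is proper and $H$-invariant, so $\mathfrak k=\mathfrak h$. Therefore $U=\Gamma/H$ is a symmetric space of noncompact type, and $\Gamma$ is the identity component of its isometry group.

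*Step 4: Rank one.* If $m=2$, then $U$ is the hyperbolic plane. If $m\ge3$, (F3) gives a compact subgroup transitive on $\partial U$. By Cartan's fixed point theorem it is conjugate to a subgroup of $H$. So the fields in $\mathfrak h$ span $m-1$ dimensions on $\partial U$, and at least that many at nearby interior points. The rank of a symmetric space is the least codimension of an isotropy orbit, so it equals one. This proves claim 1.

*Step 5: The boundary action.* The hyperbolic part of $X^0$ in its Jordan decomposition is nonzero. Since the rank is one, it spans the subalgebra $\mathfrak a$ in a restricted root decomposition
$$\mathfrak g=\mathfrak n^-\oplus(\mathfrak m\oplus\mathfrak a)\oplus\mathfrak n^+,\qquad\dim\mathfrak n^\pm=m-1.$$
On the three summands, the eigenvalues of $\operatorname{ad}X^0$ have negative, zero and positive real parts. Only positive eigenvalues occur on $\mathfrak g/\mathfrak q_{b_0}$. Hence $\mathfrak q_{b_0}\supset\mathfrak n^-\oplus\mathfrak m\oplus\mathfrak a$, and equality holds by dimension.

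This is the Lie algebra of the stabilizer of a point at infinity. That stabilizer is connected and equals the normalizer of its Lie algebra, so it is the stabilizer of $b_0$. Consequently $\partial U$ is equivariantly diffeomorphic to the sphere at infinity.

*Step 6: Curvature.* Let $b\in\partial U$ be arbitrary, and choose $b'\in\partial U$ with $n(b')=-n(b)$. The field $X=X_{n(b)}$ vanishes at both points, so its flow preserves the geodesic joining them. Thus $X=X_{\rm rot}+X_{\rm tr}$, a commuting sum of a rotation about this geodesic and a translation along it. Since $G$ is invertible on $U$, the field $X$ has no zero in $U$. Hence $X_{\rm tr}\ne0$.

On $\mathfrak g/\mathfrak q_b$, the operator $\operatorname{ad}X_{\rm tr}$ is diagonalizable with nonzero real eigenvalues, and $\operatorname{ad}X_{\rm rot}$ is semisimple with imaginary eigenvalues. By (10), $G(b)K(b)$ is invertible, which proves claim 2. Its spectrum is real, so $\operatorname{ad}X_{\rm rot}$ vanishes on $\mathfrak g/\mathfrak q_b$.

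*Step 7: Normal form.* If $m=2$ or $m$ is odd, then $U$ is real hyperbolic. In that case rotations act faithfully on $\mathfrak g/\mathfrak q_b$ and translations act by scalars. So $G(b)K(b)$ is scalar, and every $X_c$ with $c\ne0$ is a pure boost.

Identify $\mathfrak g$ with $\bigwedge^2\mathbb R^{m,1}$. The $X_c$ form an $m$-dimensional space of decomposable bivectors whose planes are Lorentzian. Any two of these planes share a line, since the sum of their bivectors is decomposable. Hence either all the planes contain one vector $e\ne0$, or the space is $\bigwedge^2$ of a three-dimensional subspace. The second case is impossible, since every such subspace contains a spacelike plane.

By dimension, every plane through $e$ occurs. Therefore $e$ is timelike, since otherwise $e$ and an independent spacelike vector orthogonal to it would span a non-Lorentzian plane.

Use $e$ as the time axis, and write points of the hyperboloid as $(\sqrt{1+|y|^2},y)$. Then $X_c$ is the field $\sqrt{1+|y|^2}\,Lc$ for some invertible $L$. With $x=L^{-1}y$, this says $D_ux\,G=\sqrt{1+|Lx|^2}\,I$. So $D_ux$ is symmetric and positive definite, $x=\nabla B$ on the convex set $U$, and (9) follows. ∎

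Combining Theorems 1 and 2 with the implications after Definition 2 solves the existence part of Problem 1.

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

1. *$U$ is positively curved.*
2. *Some tangent-preserving gain is contracting at rate $p$.*
3. *Some tangent-preserving gain is forgetting.*
4. *Some tangent-preserving gain is not excitable.*

**Remark 3.** The restriction on $m$ in claim 3 of Theorem 2 is needed. For even $m\ge4$, take the unit ball of $\mathbb C^{m/2}$ and $G(u)c=c-(\sum_ju_j\bar c_j)u$. As a real matrix, $G$ is symmetric. Its eigenvalues are $1-|u|^2$ along $u$, $1+|u|^2$ along $iu$, and $1$ on the remaining directions, so it is tangent-preserving. The flow of (1) consists of holomorphic self-maps of the ball, so it is not excitable, by the Schwarz–Pick lemma. Yet $GK$ has both eigenvalues $1$ and $2$.

**Remark 4.** The necessity statements allow commands of any amplitude and use smoothness up to the boundary. They concern prescribed commands, as in the first numerical study of [1]. Neither they nor Theorem 4 below contradict the tracking theorem of [1], where the command is a feedback.

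## V. Parametric AJ-APIR and Examples

The gain (2) need not be smooth, and its domain may have corners. We therefore treat it by a local argument.

**Lemma 5.** *Let $\mu>0$ be smooth on a disk in $\mathbb R^2$, and suppose that all holonomies of $\dot x=\mu(x)c$ have spectrum on the unit circle. If $\det\nabla^2\mu\ne0$ at some point, then the determinant is positive there, and $\mu^2$ is a polynomial of degree at most two.*

*Proof.* Equation (8) reads $\dot\delta=\dot x\,(\nabla\log\mu)^\top\delta$. Its curvature is $\pm J\nabla^2\mu/\mu$, where $J$ is the rotation by $\pi/2$. The holonomy group at the given point is a connected Lie group whose Lie algebra contains this matrix [15, Ch. II].

Every element of the algebra has imaginary spectrum, and so is traceless with nonnegative determinant. Any two-dimensional space of traceless $2\times2$ matrices contains a nonzero symmetric matrix, whose determinant is negative. The algebra is therefore spanned by the curvature, which has positive determinant. Hence the group is conjugate to $SO(2)$, and a parallel metric exists.

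The inverse $Q$ of this metric satisfies
$$\partial_vQ=vy^\top+yv^\top,\qquad y=Q\nabla\log\mu.$$
The diagonal entries show that $y_i$ depends only on $x_i$. The off-diagonal entry then gives $y_1'=y_2'$, so $y=\lambda x+y_0$ with $\lambda$ and $y_0$ constant. If $\lambda=0$, then $Q$ is affine in $x$. Otherwise $Q-yy^\top/\lambda$ is constant. In both cases $\det Q$ has degree at most two. Finally, $\partial_v\log\det Q=2\partial_v\log\mu$, so $\mu^2$ is a constant multiple of $\det Q$. ∎

**Theorem 4.** *Let $m\ge2$ and $\varphi=(u-o)^\top A(u-o)-R^2$, with $A\succ0$ and $\varphi(0)<0$.*

1. *For every actuator box and all parameter values, the realization (1)–(2) is excitable on the joint admissible set.*
2. *With $S$ replaced by $1$, it is non-excitable on $\{\varphi<0\}$ if and only if $A$ is scalar, $\gamma=1$ and $p_\parallel=p_\perp R^2$.*

*Proof.* Suppose that either realization is not excitable. Fix an open ball $\mathcal O$ in its domain that avoids $o$ and the coordinate hyperplanes. On $\mathcal O$, $S$ is a positive polynomial, and by Lemma 2 all holonomies have spectrum on the unit circle. Write
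$$G=p_\parallel SG_0,\qquad G_0=I+(k-1)nn^\top,\qquad k=(p_\perp/p_\parallel)(-\varphi)^\gamma.$$
The matrix $G_0$ is analytic on the connected set $\Omega=\{\varphi<0\}\setminus\{o\}$.

*Step 1: The ellipsoid is a ball.* By Liouville's formula, a holonomy has determinant $\exp\oint(G^{-1}\operatorname{div}G)^\top du$. This one-form is therefore closed on $\mathcal O$. The factor $S$ contributes only $d\log S$.

Put $w=|\nabla\varphi|$ and $\Theta=n^\top\nabla^2\varphi\,n$. Using $\operatorname{div}n=(\Delta\varphi-\Theta)/w$ and $Dn[n]=P\nabla\log w$, we find
$$G_0^{-1}\operatorname{div}G_0=\nabla\big(\log k+(k-1)\log w\big)+\Psi\nabla\varphi,$$
$$\Psi=\frac{k-1}{w^2}\Big(\frac{\Delta\varphi-\Theta}{k}-\Theta\Big)-\frac{dk}{d\varphi}\log w .$$
Hence $d\Psi\wedge d\varphi=0$ on $\mathcal O$, and on $\Omega$ by analyticity. So $\Psi$ is constant on each level set of $\varphi$.

Suppose $A$ has two distinct eigenvalues. Intersect a level set with the plane through $o$ spanned by corresponding eigenvectors. On this ellipse $w^2$ is nonconstant, and $w^2\Theta$ is an affine function of $w^2$. Since $dk/d\varphi\ne0$, the function $\log w^2$ would be rational in $w^2$ on an interval, which is false.

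Thus $A$ is scalar. If $\rho=|u-o|$ and $\rho_0$ is the radius of the ball, then
$$k=k_0(1-\rho^2/\rho_0^2)^\gamma,\qquad k_0=p_\perp R^{2\gamma}/p_\parallel .$$

*Step 2: Reduction to a plane.* Let $s(\rho)>0$ solve $ds/d\rho=s/(k\rho)$, and set $x=s(\rho)n$. Then $D_ux\,G_0=(s/\rho)I$, so the undamped system is
$$\dot x=\mu c,\qquad \mu=p_\parallel Ss/\rho.$$
Restrict it to a plane through $o$ that meets $\mathcal O$, with commands parallel to that plane. Each planar holonomy is the restriction of a full holonomy to an invariant subspace. So Lemma 5 applies on a small disk.

On this plane, the polynomial $S$ has degree $q\ge4$ in case 1 and $q=0$ in case 2. Its leading part is a nonzero constant times a product of $q$ nonzero real linear forms. In polar coordinates $(s,\theta)$, $\mu$ is therefore a trigonometric polynomial in $\theta$. Its highest harmonic is a nonzero multiple of $f(s)e^{iq\theta}$, where $f=s\rho^{q-1}$. This formula continues $\mu$ analytically to $0<\rho<\rho_0$.

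*Step 3: The Hessian determinant is not identically zero.* Otherwise its highest harmonic would vanish:
$$f''\,(f'/s-q^2f/s^2)+q^2\big((f/s)'\big)^2=0.$$
Put $z=(q-1)k$ and $k_\rho=dk/d\rho$. Since $s\,d/ds=k\rho\,d/d\rho$, this becomes
$$(1+z+\rho k_\rho)(1+z-q^2)+q^2z=0 .$$
Letting $\rho\to0$ gives $(1+(q-1)k_0)^2=q^2$, so $k_0=1$. Letting $\rho\to\rho_0$ gives $\rho k_\rho\to-1$. But with $k_0=1$, this limit is $-\infty$, $-2$ or $0$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. This is a contradiction.

*Step 4: Conclusion.* By Lemma 5 and analyticity, $\mu^2$ is a polynomial in $x$ of degree at most two. It has a nonzero harmonic of order $2q$, so $q\ge4$ is impossible. This proves claim 1.

If $q=0$, then $s^2/\rho^2=\alpha_0+\alpha_1s^2$ for some constants. Dividing by $s^2$ and applying $s\,d/ds$ gives $k=1-\alpha_1\rho^2$. Hence $k_0=1$ and $\gamma=1$, as stated.

Conversely, for these parameters $G=p_\parallel\big(I-(u-o)(u-o)^\top/\rho_0^2\big)$. The flow of (1) then consists of projective maps of the ball into itself. Such maps do not expand the Hilbert metric, so the realization is not excitable. ∎

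**Example 1 (Arbitrarily small commands).** Theorem 4 covers the realizations in both numerical studies of [1]. In the second study, $\varphi=|u|^2-1.5^2$, $\gamma=1$ and $p_\perp=p_\parallel$, so $k_0=2.25$. As $\varepsilon\to0$, the gain $G(\varepsilon u)$ converges smoothly on compact subsets of an open quadrant to $p_\parallel(k_0nn^\top+P)$.

For this limit, $\mu$ is proportional to $s^{1-k_0}$, whose Hessian determinant is $-k_0(1-k_0)^2s^{-2k_0-2}<0$. Lemmas 5 and 2 give the limit system an unstable periodic response $\bar u$ in the quadrant. Then $\varepsilon\bar u$ is a response of the original realization to
$$c_\varepsilon=\varepsilon\,G(\varepsilon\bar u)^{-1}(\dot{\bar u}+p\bar u),$$
and its monodromy converges to that of $\bar u$. So commands of one fixed period and arbitrarily small amplitude have unstable responses.

**Example 2 (Quadratic budget).** For $u^\top Au<1$, take $G=A^{-1}-uu^\top$. This is (9) with $B=-\sqrt{1-u^\top Au}$ and $L=A^{-1/2}$. The commands act by isometries of the classical Klein metric
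$$\frac{|dy|^2}{1-|y|^2}+\frac{(y^\top dy)^2}{(1-|y|^2)^2},\qquad y=A^{1/2}u.$$
This quadratic form increases along rays, so the damping contracts it at rate $p$.

**Example 3 (Quartic budget).** The set $\sum_ju_j^4<1$ is analytic and strictly convex, but $K=0$ where its boundary meets a coordinate axis. By Theorem 2, every tangent-preserving gain on it is excitable. For every $\varepsilon>0$, the nearby set $\sum_ju_j^4+\varepsilon|u|^2<1$ has a tangent-preserving gain that contracts at rate $p$.

## VI. Conclusions

For smooth gains on bounded smooth convex capacity sets, tangential authority is compatible with forgetting under all periodic commands exactly when the boundary is positively curved. Any gain that achieves both generates a hyperbolic isometry group, and the full damping rate is then attainable. For ellipsoidal budgets, retuning the parametric AJ-APIR cannot remove its unstable responses, while a gain of the form (4) has none on the ellipsoid or on a smoothed intersection with the box. An exact criterion for sets with corners remains open, as does the trade-off between tangential authority and a prescribed command bound on sets with flat points.
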